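# RELAXED ASP FITS TO MULTI-WAY LAYOUTS WITH UNKNOWN ANNIHILATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ASP fit to a balanced complete multi-way layout shrinks the data in a product basis generated by one annihilator matrix per factor. The analyst supplies a short list of annihilators. This paper asks whether a feasible computation can dispense with the list and still match an oracle who knows the means and may use any annihilators and any polytone shrinkage. Assume Gaussian errors, a fixed number $k_0$ of factors, bounded average signal-to-noise ratio, and a uniformly consistent variance estimator. Assume also that every factor has $o(p^{1/2})$ levels, where $p$ is the number of cells. For each $\epsilon>0$, minimizing estimated risk over a semidefinite relaxation of the candidate class then attains the oracle risk asymptotically to within $\epsilon$, uniformly in the means, in time polynomial in $p$. The relaxed fit need not be one of the original candidates. For $k_0\ge4$, no polynomial-time rule that selects a candidate has the same property, if the noisy 3XOR problem is as hard as conjectured. Without any conjecture, in large layouts with at least nine levels per factor, estimators that are polynomials of degree $D\le p^{1/(2k_0)}$ have maximum regret at least a multiple of $D^{1-k_0/2}$.

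*Key words and phrases:* Annihilator matrix, polytone shrinkage, estimated risk, oracle risk, semidefinite relaxation, multiparametric asymptotics.

## 1. Introduction

A balanced complete multi-way layout records equally many noisy observations at each combination of levels of $k_0$ factors. The ASP (adaptive shrinkage on penalty bases) method of Beran (2005) attaches an annihilator matrix to each factor, forms a product basis from the eigenvectors of the resulting penalties, and shrinks the coefficients of the data so as to minimize estimated risk. The annihilators express a guess about the means. For instance, difference operators suit an ordinal factor along which the means vary smoothly. Beran's asymptotics let the data choose among $o(p_*^{1/2})$ such guesses, where $p_*$ is the largest number of levels of a factor.

The best annihilators may be far from every guess. Can a feasible computation do as well as the best annihilators of all? An exhaustive search, even at a fixed coarse resolution, visits a number of bases that is exponential in $p_*^2$. This paper establishes three results.

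(a) Suppose that $p_*^2/p\to0$, where $p$ is the number of cells. Minimizing estimated risk over a convex relaxation of the candidate class takes time $p^{O(\ell)}$ at level $\ell$. For bounded average signal-to-noise ratio, its risk exceeds the oracle risk by $O(\ell^{-1/(20k_0)})$ plus the error in estimating the variance (Theorem 3.1).

(b) For $k_0\ge4$, a polynomial-time rule that selects actual annihilators and a shrinkage vector cannot bring the excess risk below a fixed constant, unless noisy 3XOR can be solved in polynomial time (Theorem 4.1).

(c) In large layouts with at least nine levels per factor, polynomial estimators need degree at least a power of $1/\epsilon$ to achieve excess risk $\epsilon$, within the range of degrees covered by Theorem 4.2. This is evidence that the exponent of the running time in (a) must grow as $\epsilon$ decreases.

Oracle inequalities for linear smoothers include those of Kneip (1994) for ordered families, Beran and Dümbgen (1998) for a fixed basis, and Bellec (2018) for a finite list. Efron and Morris (1972) in effect learned the penalty for one factor. Volfovsky and Hoff (2014) learned covariances for all factors through a hierarchical prior. Gerard and Hoff (2017) used estimated risk to tune shrinkage in the basis given by the higher-order singular value decomposition. The present paper differs from this work in competing with all product bases at once, for arbitrary means in a ball, with a bound on running time.

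Several of its tools are borrowed. The relaxation belongs to the moment hierarchy of Lasserre (2001). Judging a relaxation by how well it can fit noise follows Chandrasekaran and Jordan (2013) and Barak and Moitra (2016). Averaging a random matrix over $\ell$ copies of one tensor factor is the device that Lancien (2016) analyzed for quantum states. Related trade-offs between time and accuracy for a single random tensor were proved by Bhattiprolu *et al.* (2017), Wein *et al.* (2019) and, without logarithmic loss, Kothari and Xu (2025). Here the noise is paired with an arbitrary second tensor, the variables are orthogonal matrices, and the factors may have very different sizes. The contrast between (a) and (b) parallels that between improper and proper learning (Pitt and Valiant (1988)). The proof of (c) uses the low-degree likelihood ratio (Kunisky *et al.* (2019)).

The results concern what polynomial time permits. The exponents in (a) are too large for data analysis, and we report no experiments.

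## 2. Model, representations, and candidate estimators

### 2.1 *Model*

Factor $k$ has $p_k\ge2$ levels, $p=\prod_kp_k$ and $p_*=\max_kp_k$. Each cell holds $j_0$ observations with independent $N(0,\sigma^2)$ errors. The vector of cell averages, multiplied by $j_0^{1/2}$, is

$$z=\xi+e,\qquad e\sim N(0,\sigma^2I_p),\qquad \xi\in R^{p_1}\otimes\cdots\otimes R^{p_{k_0}}.\tag{2.1}$$

An estimator $\hat\xi$ has loss $L(\hat\xi,\xi)=p^{-1}|\hat\xi-\xi|^2$ and risk $R(\hat\xi,\xi)=\mathrm EL(\hat\xi,\xi)$. These agree with the loss and risk in Beran (2005).

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, and $\|\cdot\|$ for the operator norm. A *product contraction* is a matrix $C_1\otimes\cdots\otimes C_{k_0}$ in which $C_k$ is $p_k\times p_k$ and $\|C_k\|\le1$. The letters $C$ and $c$ without subscripts denote positive constants that depend only on $k_0$.

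### 2.2 *Candidate estimators with unrestricted annihilators*

Let $u_k=p_k^{-1/2}(1,\ldots,1)'$. An annihilator is a matrix $A_k$ with rows of equal length such that $A_ku_k=0$. It generates an orthogonal matrix $U_k$ of eigenvectors of $A_k'A_k$, ordered by increasing eigenvalue, with first column $u_k$.

Every orthogonal matrix with first column $u_k$ arises in this way. Indeed, let $B$ be a positive semidefinite matrix with those eigenvectors and $Bu_k=0$. Choose an orthogonal $Q$ for which $QBQ'$ has constant diagonal, and take $A_k=QB^{1/2}$.

A vector $f=\{f_i\}\in[0,1]^p$, indexed by $i=(i_1,\ldots,i_{k_0})$, is *polytone* if $f_{(1,\ldots,1)}=1$ and $f_i$ is nonincreasing in each $i_k$ on the range $2\le i_k\le p_k$. This class contains Beran's penalized least squares and polytone score classes. The candidate estimators are $Fz$, where $F$ lies in

$$\mathcal C=\{U\operatorname{diag}\{f\}U':\ U=U_1\otimes\cdots\otimes U_{k_0},\ f\text{ polytone}\}$$

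and the $U_k$ come from arbitrary annihilators. The risk of $Fz$ and the oracle risk are

$$r(F,\xi)=p^{-1}[\sigma^2|F|^2+|(I-F)\xi|^2],\qquad r^*(\xi)=\min_{F\in\mathcal C}r(F,\xi).$$

The *maximum regret* of an estimator is

$$\rho(\hat\xi,a)=\sup_{|\xi|^2\le a\sigma^2p}[R(\hat\xi,\xi)-r^*(\xi)].\tag{2.2}$$

LEMMA 2.1. *Let $b$ be a positive integer and $F\in\mathcal C$. There are matrices $F^\pm$, diagonal in the same basis as $F$, such that*

$$0\preceq F^-\preceq F\preceq F^+\preceq I,\qquad |\operatorname{tr}(F^\pm-F)|\le k_0p/b.$$

*Each is a sum of at most $(b+1)^{k_0-1}$ product contractions. Moreover, $r(F^+,\xi)\le r(F,\xi)+2k_0\sigma^2/b$.*

PROOF. Split $\{1,\ldots,p_k\}$ into $\{1\}$ and at most $b$ intervals, each of length at most $\lceil(p_k-1)/b\rceil$. Define $f_i^+$ by moving each subscript to the first point of its interval, and $f_i^-$ by moving it to the last.

Move one subscript at a time. By monotonicity, moving subscript $k$ changes the sum along each line in direction $k$ by at most $p_k/b$. It therefore changes the total by at most $p/b$.

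The vectors $f^\pm$ are constant on products of intervals. Fixing the intervals of factors $2,\ldots,k_0$ and summing over those of factor 1 gives one product contraction. Finally, replacing $f$ by $f^+$ does not increase the squared bias, and $(f_i^+)^2-f_i^2\le2(f_i^+-f_i)$. ∎

### 2.3 *Relaxed candidate estimators*

Let $O_k$ be a $p_k\times p_k$ matrix of indeterminates, and let $O=O_1\otimes\cdots\otimes O_{k_0}$. A *pseudo-expectation of level $\ell$* is a linear functional $\tilde{\mathrm E}$ on polynomials of degree at most $2k_0(\ell+1)$ in these indeterminates such that:

- $\tilde{\mathrm E}1=1$.
- $\tilde{\mathrm E}[q(O_k'O_k-I)]=0$ for every $k$ and every polynomial $q$ for which this is defined.
- $\tilde{\mathrm E}q^2\ge0$ whenever $q$ has degree at most $k_0(\ell+1)$.

If $v$ and $w$ are vectors of polynomials of degree at most $k_0(\ell+1)$ and $K$ is a constant matrix, the Cauchy–Schwarz inequality gives

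$$\tilde{\mathrm E}\,v'Kw\le\|K\|\,(\tilde{\mathrm E}|v|^2\,\tilde{\mathrm E}|w|^2)^{1/2}.\tag{2.3}$$

A *group matrix* is the Kronecker product $T$ of the $O_k$ over some subset of the factors. Under $\tilde{\mathrm E}$, we may replace $T'T$ by $I$ in any polynomial expression of admissible degree.

Let $\mathcal K_\ell$ be the set of all matrices $\tilde{\mathrm E}O$. It is compact, convex, and symmetric about the origin. It contains every product contraction, because a contraction is the mean of a random orthogonal matrix. Put

$$b=\lceil\ell^{1/(20k_0)}\rceil,\qquad M=(b+1)^{k_0-1},\qquad \mathcal C_\ell=\{F\in M\mathcal K_\ell:\ F=F',\ 0\preceq F\preceq I\}.\tag{2.4}$$

By Lemma 2.1, $F^+\in\mathcal C_\ell$ for every $F\in\mathcal C$.

## 3. Relaxed ASP estimators

### 3.1 *Estimated risks and algorithms*

Given a variance estimator $\hat\sigma^2>0$, the estimated risk of $Fz$ is

$$\hat r(F)=p^{-1}[|z-Fz|^2+2\hat\sigma^2\operatorname{tr}F]-\hat\sigma^2.$$

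The *relaxed ASP estimator* is $\hat\xi_\ell=\hat Fz$, where $\hat F$ minimizes $\hat r$ over $\mathcal C_\ell$. This is a semidefinite program of size $p^{O(\ell)}$.

To ensure that the program can be solved in polynomial time, weaken the positivity condition to $\tilde{\mathrm E}q^2\ge-\vartheta[q]^2$. Here $[q]$ is the Euclidean norm of the coefficients of $q$, and $\vartheta=p^{-C\ell}$ with $C$ large. The feasible set remains bounded. Relative to the linear constraints, it now contains a ball of radius $p^{-O(\ell)}$. The ball is centered at the expectation under which $O_1=\pm I$, the other $O_k$ equal $I$, and $F=I/2$. The ellipsoid method (Grötschel *et al.* (1988)) therefore minimizes $\hat r$ to within $\hat\sigma^2/p$ in time polynomial in $p^\ell$ and the length of the input.

These approximations change only the constants below. Positivity enters the proofs only through (2.3), which remains true when $2\vartheta[v]^2$ and $2\vartheta[w]^2$ are added to the two second moments. In each application $[v]^2\le p^{O(\ell)}\tilde{\mathrm E}|v|^2$, and likewise for $w$. The one exception is the array $\Gamma$ in (3.7), for which $[\Gamma]^2\le p|g|^2$.

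### 3.2 *Multiparametric asymptotics*

THEOREM 3.1. *Suppose that $\ell$ is an integer with $1\le\ell\le(p/p_*^2)^{1/10}$ and that $|\xi|^2\le a\sigma^2p$. Let*

$$\Delta=\sigma^2(1+a^{1/2})\,\ell^{-1/(20k_0)}+\mathrm E|\hat\sigma^2-\sigma^2|.$$

a) *Estimated risk approximates loss uniformly over the relaxed class:*

$$\mathrm E\sup_{F\in\mathcal C_\ell}|\hat r(F)-L(Fz,\xi)|\le C\Delta.$$

b) *The relaxed ASP estimator satisfies*

$$R(\hat\xi_\ell,\xi)\le r^*(\xi)+C\Delta.$$

Suppose that $p_*^2/p\to0$ and that $\mathrm E|\hat\sigma^2-\sigma^2|\to0$ uniformly on the ball. The second condition holds for the least squares variance estimator when $j_0\ge2$. A fixed level $\ell=O(\epsilon^{-20k_0})$ then gives $\limsup\rho(\hat\xi_\ell,a)\le\epsilon\sigma^2$ in polynomial time. If $\ell$ tends to infinity, however slowly, the bound on maximum regret tends to zero. By part a, $\hat r(\hat F)$ then also estimates the loss of the fit consistently.

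The restriction on $p_*$ is needed whatever the computing time. To see this, let $\sigma^2=1$, $a=2$ and $p_1^2/p\to\gamma\in(0,\infty]$. The $N(0,I)$ prior has Bayes risk $1/2$ and exponentially small mass outside the ball. Arrange $\xi$ as a matrix with $p_1$ rows and remove its component along $u_1$. Let the squared singular values be $\lambda_jp/p_1$, for $2\le j\le p_1$, in decreasing order. Use the left singular vectors in $U_1$, with $f_i=\lambda_{i_1}/(1+\lambda_{i_1})$ for $i_1\ge2$ and $f_i=1$ otherwise. This candidate has risk $\operatorname{ave}\{\lambda_j/(1+\lambda_j)\}+O(1/p_1)$. By the Marchenko–Pastur law and strict concavity, its limit is less than $1/2$.

Theorem 3.1 rests on the following bound, proved in Subsection 3.3.

PROPOSITION 3.2. *Let $\ell$ be as in Theorem 3.1, let $g\sim N(0,I_p)$, and let $x\in R^p$ be fixed. Then*

$$\mathrm E\sup_{H\in\mathcal K_\ell}|g'Hx|\le C\ell^{-1/20}p^{1/2}|x|.\tag{3.1}$$

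We also use a standard decoupling inequality. If $\tilde g$ is an independent copy of $g$ and $\phi$ is convex, then

$$\mathrm E\phi(gg'-I)\le\mathrm E\phi(gg'-\tilde g\tilde g')=\mathrm E\phi(g\tilde g'+\tilde gg')\le\mathrm E\phi(2g\tilde g').\tag{3.2}$$

The inequalities are Jensen's, and the equality follows by rotating the pair $(g,\tilde g)$.

PROOF OF THEOREM 3.1. *Part a.* Expanding the squares gives

$$\begin{aligned}p[\hat r(F)-L(Fz,\xi)]={}&-2e'F\xi-2(e'Fe-\sigma^2\operatorname{tr}F)+2e'\xi\\&+(|e|^2-p\sigma^2)+(\hat\sigma^2-\sigma^2)(2\operatorname{tr}F-p).\end{aligned}$$

By (3.1) and (3.2), the expected suprema of the absolute values of the first two terms total at most $CM\ell^{-1/20}\sigma^2(1+a^{1/2})p$. By (2.4), $M\ell^{-1/20}\le C\ell^{-1/(20k_0)}$. The next two terms have expected absolute value at most $C\sigma^2(1+a^{1/2})p^{1/2}$. The last is bounded in absolute value by $p|\hat\sigma^2-\sigma^2|$.

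*Part b.* Let $F$ attain $r^*(\xi)$. Since $F^+\in\mathcal C_\ell$, we have $\hat r(\hat F)\le\hat r(F^+)$. Part a gives $R(\hat\xi_\ell,\xi)\le r(F^+,\xi)+C\Delta$, and Lemma 2.1 completes the proof. ∎

### 3.3 *The width of the relaxation*

Throughout this subsection $\ell\le p^{1/10}$, and the $G_\alpha$ are independent $n_1\times n_2$ matrices with independent $N(0,1)$ entries.

LEMMA 3.3. *Let $p^{1/5}\le n_1,n_2\le p$. Let the $c_\alpha$ be fixed matrices of a common shape, with at most $p^{C\ell}$ rows and columns. Then*

$$\mathrm E\Big\|\sum G_\alpha\otimes c_\alpha\Big\|\le C\Big(n_1\Big\|\sum c_\alpha'c_\alpha\Big\|+n_2\Big\|\sum c_\alpha c_\alpha'\Big\|\Big)^{1/2}.$$

PROOF. We use an inequality of Haagerup and Thorbjørnsen (1999), in the form of Corollary 4.5 in Pisier (2014). For independent $n\times n$ standard complex Gaussian matrices $Z_j$ and fixed $d\times d$ matrices $a_j$,

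$$\mathrm E\Big\|\sum Z_j\otimes a_j\Big\|\le C(n+\log d)^{1/2}\max\Big\{\Big\|\sum a_j^*a_j\Big\|,\Big\|\sum a_ja_j^*\Big\|\Big\}^{1/2}.$$

The real case follows by Jensen's inequality.

By transposition, assume $n_1\ge n_2$. After adding rows, cut each $G_\alpha$ into $h\le2n_1/n_2$ square blocks. The coefficient of block $s$ is $e_s\otimes c_\alpha$, padded with zeros, where $e_s$ is a coordinate vector in $R^h$. The two norms in the maximum become $h\|\sum c_\alpha'c_\alpha\|$ and $\|\sum c_\alpha c_\alpha'\|$. Finally, $\log d\le C\ell\log p\le Cn_2$. ∎

The next lemma treats the large singular values of an arbitrary matrix through orthogonality, and the small ones through averaging over $\ell$ copies.

LEMMA 3.4. *Let $T_1,\ldots,T_4$ be group matrices, not necessarily distinct, of orders $n_1,\ldots,n_4$, with $n_1,n_2\ge p^{1/5}$. Let $W=\sum G_\alpha\otimes Y_\alpha$, where the $Y_\alpha$ are fixed $n_3\times n_4$ matrices. Put*

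$$\omega^2=n_1\Big\|\sum Y_\alpha'Y_\alpha\Big\|+n_2\Big\|\sum Y_\alpha Y_\alpha'\Big\|,\qquad\kappa^2=\frac{\omega^2}{\ell}+(n_1+n_2)\Big\|\sum Y_\alpha\otimes Y_\alpha'\Big\|.$$

*For a fixed $n_1n_3\times n_2n_4$ matrix $\Xi$, let $\Phi(\Xi)=\langle W,(T_1\otimes T_3)\,\Xi\,(T_2\otimes T_4)'\rangle$. Then $\mathrm E\|W\|\le C\omega$ and*

$$\mathrm E\sup_{\tilde{\mathrm E}}\tilde{\mathrm E}\Phi(\Xi)\le C|\Xi|\,(\omega\kappa)^{1/2}(n_1n_2n_3n_4)^{1/4}.\tag{3.3}$$

PROOF. The first assertion is Lemma 3.3. For the second, we prove two preliminary bounds.

*Nuclear norm bound.* For unit vectors $v$ and $w$, (2.3) gives $\tilde{\mathrm E}\Phi(vw')\le\|W\|$. Hence, with $\|\Xi\|_1$ denoting the sum of the singular values,

$$\mathrm E\sup\tilde{\mathrm E}\Phi(\Xi)\le C\omega\|\Xi\|_1.\tag{3.4}$$

*Operator norm bound.* Let $s=n_3+n_4$, and let $\bar T$ be block diagonal with blocks $T_3/(2n_3)^{1/2}$ and $T_4/(2n_4)^{1/2}$. Under $\tilde{\mathrm E}$, we may replace $|\bar T|^2$ by 1. Place $Y_\alpha$ in the upper right corner of an $s\times s$ zero matrix $\bar Y_\alpha$. Pad each $n_3\times n_4$ block of $\Xi$ in the same way to get $\bar\Xi$.

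For $1\le t\le\ell$, let $Y_{\alpha t}$ be $\bar Y_\alpha$ acting on factor $t$ of $(R^s)^{\otimes\ell}$. Let

$$\Xi_t:\ R^{n_2}\otimes(R^s)^{\otimes\ell}\to R^{n_1}\otimes(R^s)^{\otimes\ell}$$

be $\bar\Xi$ acting on the leading factor and on factor $t$. Both act as the identity on the other factors. For every $t$,

$$\Big\langle\sum_\alpha G_\alpha\otimes Y_{\alpha t},\ (T_1\otimes\bar T^{\otimes\ell})\,\Xi_t\,(T_2\otimes\bar T^{\otimes\ell})'\Big\rangle=\frac{\Phi(\Xi)\,|\bar T|^{2(\ell-1)}}{2(n_3n_4)^{1/2}}.$$

With vectorization by rows, $\langle A,PBQ'\rangle=\operatorname{vec}(P)'(A\otimes B)\operatorname{vec}(Q)$. The average over $t$ of the left side is therefore $v_1'Kv_2$, where

$$v_j=\operatorname{vec}(T_j\otimes\bar T^{\otimes\ell}),\qquad K=\sum_\alpha G_\alpha\otimes c_\alpha,\qquad c_\alpha=\ell^{-1}\sum_tY_{\alpha t}\otimes\Xi_t.$$

The entries of $v_j$ have degree at most $k_0(\ell+1)$, and $\tilde{\mathrm E}|v_j|^2=n_j$. By (2.3),

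$$\tilde{\mathrm E}\Phi(\Xi)\le2(n_1n_2n_3n_4)^{1/2}\|K\|.$$

To bound $\|K\|$, write

$$\sum_\alpha c_\alpha'c_\alpha=\ell^{-2}\sum_{t,u}\Big(\sum_\alpha Y_{\alpha t}'Y_{\alpha u}\Big)\otimes\Xi_t'\Xi_u.$$

The inner sum has norm $\|\sum Y_\alpha'Y_\alpha\|$ when $t=u$, and $\|\sum Y_\alpha\otimes Y_\alpha'\|$ otherwise. Also $\|\Xi_t'\Xi_u\|\le\|\Xi\|^2$. The sum $\sum c_\alpha c_\alpha'$ is treated in the same way. Lemma 3.3 now gives $\mathrm E\|K\|\le C\kappa\|\Xi\|$, so that

$$\mathrm E\sup\tilde{\mathrm E}\Phi(\Xi)\le C\kappa\,(n_1n_2n_3n_4)^{1/2}\|\Xi\|.\tag{3.5}$$

*Combination.* Split the singular value decomposition of $\Xi$ at a threshold $\tau$. The part above $\tau$ has nuclear norm at most $|\Xi|^2/\tau$. The rest has operator norm at most $\tau$. Apply (3.4) to the first part and (3.5) to the second, and minimize over $\tau$. ∎

PROOF OF PROPOSITION 3.2. By symmetry of $\mathcal K_\ell$, the absolute value may be dropped. By (2.3), $g'Hx\le|g||x|$, so we may assume $\ell\ge2$. Let $\delta=\ell^{-2/5}$. Then $p^{-1/25}\le\delta<1$ and $p_*\le\delta p^{1/2}$.

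*Grouping the factors.* The size of a group of factors is the product of their numbers of levels. Starting from single factors, merge two groups whenever the merged size is at most $\delta p^{1/2}$. At the end, every size is at most $\delta p^{1/2}$ and the product of any two sizes exceeds $\delta p^{1/2}$.

There are at least three groups, since $\delta<1$. The two largest sizes thus exceed $(\delta p^{1/2})^{1/2}\ge p^{1/5}$. Five or more groups would give $p>p^{1/5}\delta^2p>p$. So there are three or four.

*Four groups.* Let the sizes be $n_1\ge n_2\ge n_3\ge n_4$. Arrange $g$ and $x$ as $n_1n_3\times n_2n_4$ matrices $W$ and $\Xi$. Then $g'Ox=\Phi(\Xi)$, where the $Y_\alpha$ are the $n_3\times n_4$ matrix units.

The product of any two sizes is less than $p^{1/2}/\delta$. Hence

$$\omega^2=n_1n_3+n_2n_4\le2p^{1/2}/\delta.$$

The matrix $\sum Y_\alpha\otimes Y_\alpha'$ is a permutation matrix, and $n_1\le p^{1/2}/(\delta n_2)\le p^{1/2}/(\delta\ell)$. Thus $\kappa^2\le4p^{1/2}/(\delta\ell)$. The right side of (3.3) is at most

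$$C|x|p^{1/2}\delta^{-1/2}\ell^{-1/4}=C|x|p^{1/2}\ell^{-1/20}.$$

*Three groups.* Let the sizes be $n_1\ge n_2\ge n_0$, with group matrices $T_1,T_2,T_0$. Regard $g$ as a list of $n_0$ matrices $G_\alpha$ of shape $n_1\times n_2$. The singular value decomposition gives

$$x=\sum_{j=1}^{n_0}s_j\,v_j\otimes X_j,\tag{3.6}$$

with orthonormal vectors $v_j\in R^{n_0}$ and orthonormal $n_1\times n_2$ matrices $X_j$. Put $\Gamma_{\alpha j}=\langle G_\alpha,T_1X_jT_2'\rangle$. Then $g'Ox=\sum_{\alpha,j}s_j(T_0v_j)_\alpha\Gamma_{\alpha j}$, and (2.3) yields

$$\tilde{\mathrm E}\,g'Ox\le|x|\,(\tilde{\mathrm E}|\Gamma|^2)^{1/2}.\tag{3.7}$$

For each pseudo-expectation, $\tilde{\mathrm E}|\Gamma|^2$ is a linear function of $gg'$ that equals $n_0^2$ at the identity matrix. By (3.2),

$$\mathrm E\sup\tilde{\mathrm E}|\Gamma|^2\le n_0^2+2\,\mathrm E\sup\tilde{\mathrm E}\sum_{\alpha,j}\langle G_\alpha,T_1X_jT_2'\rangle\langle\tilde G_\alpha',T_2X_j'T_1'\rangle,\tag{3.8}$$

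where the $\tilde G_\alpha$ are independent copies of the $G_\alpha$. Given these copies, the last sum is $\Phi(\Xi)$ with

$$T_3=T_2,\qquad T_4=T_1,\qquad Y_\alpha=\tilde G_\alpha',\qquad\Xi=\sum_jX_j\otimes X_j',\qquad|\Xi|^2=n_0.$$

It remains to average $\omega$ and $\kappa$ over the copies. An $h\times h'$ standard Gaussian matrix has expected squared norm at most $C(h+h')$. Since $n_1\le n_0n_2$,

$$\mathrm E\omega^2\le C[n_1(n_1+n_0n_2)+n_2(n_2+n_0n_1)]\le Cp.$$

The mean of $\sum Y_\alpha\otimes Y_\alpha'$ is $n_0$ times a permutation matrix. By (3.2) and the first assertion of Lemma 3.4,

$$\mathrm E\Big\|\sum Y_\alpha\otimes Y_\alpha'\Big\|\le n_0+2\mathrm E\|W\|\le Cp^{1/2}.$$

Hence $\mathrm E\kappa^2\le Cp(\ell^{-1}+\delta)\le C\delta p$. By (3.3) and Hölder's inequality, the right side of (3.8) is at most

$$\delta^2p+C(n_0n_1n_2)^{1/2}(\delta p^2)^{1/4}\le C\delta^{1/4}p.$$

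Because $\delta^{1/8}=\ell^{-1/20}$, (3.7) and Jensen's inequality give (3.1). ∎

## 4. Limits on computation

In this section $\sigma^2=1$ is known.

### 4.1 *Selecting a candidate*

A *selection rule* is an estimator, possibly randomized, whose value always has the form $\hat Fz$ with $\hat F\in\mathcal C$. Every ASP estimator with polytone shrinkage is a selection rule, however its annihilators are found.

An instance of *noisy 3XOR* consists of $N$ independent records $(j_1,j_2,j_3,\chi)$. The indices are independent and uniform on $\{1,\ldots,\nu\}$, and $\chi=\pm1$. In the *null* case, $\chi$ is a fair sign independent of the indices. In the *planted* case, $\chi$ equals $s_{j_1}s_{j_2}s_{j_3}$ with probability $3/4$, for a hidden $s\in\{\pm1\}^\nu$. It is a standard conjecture that no polynomial-time test distinguishes the two cases when $N$ is of order $\nu^{1+\gamma}$ with $0<\gamma<1/2$. Hypotheses of this type go back to Feige (2002) and Alekhnovich (2003).

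THEOREM 4.1. *Let $k_0\ge4$ and $p_1=\cdots=p_{k_0}$. Suppose that some selection rule runs in time polynomial in $p$ and satisfies $\limsup_{p\to\infty}\rho(\hat\xi,2)\le1/200$. Let $N/\nu\to\infty$ and $N\le\nu^{3/2}$. Then for every $\epsilon>0$ there is a randomized polynomial-time test for noisy 3XOR whose two error probabilities are below $\epsilon$ for all large $\nu$, whatever the hidden $s$.*

Theorem 3.1 applies to these same layouts. Under the conjecture, therefore, the oracle risk can be approached in polynomial time, but only by leaving the class that defines it.

PROOF. *Construction.* Let $n=2\nu$, $p_k=n+1$ and $q=n^{k_0}$, so that $q/p\to1$. Index an orthonormal basis of $u_k^\perp$ by the pairs $(j,\varepsilon)$, with $1\le j\le\nu$ and $\varepsilon=\pm1$.

For each record, draw signs $\varepsilon_1,\varepsilon_2,\varepsilon_3$ uniformly subject to $\varepsilon_1\varepsilon_2\varepsilon_3=\chi$. This gives a triple $\{(j_k,\varepsilon_k):1\le k\le3\}$. In the null case, the triples are uniform. In the planted case, each has probability

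$$n^{-3}\Big(1+\tfrac12\prod_{k\le3}\varepsilon_ks_{j_k}\Big).$$

Let $V$ be the diagonal matrix whose entries are the counts of the $n^3$ possible triples, multiplied by $n^3/N$. Let $\Sigma$ equal $V\otimes I$ on $\bigotimes_ku_k^\perp$ and zero on its orthogonal complement. Then $\operatorname{tr}\Sigma=q$. With probability tending to one, no triple occurs three times, so that

$$\|\Sigma\|\le2n^3/N.\tag{4.1}$$

A *trial* draws $\xi\sim N(0,\Sigma)$ and $e\sim N(0,I)$, to the precision that the rule reads, and applies the rule to $z=\xi+e$. The trial succeeds if $|\xi|^2\le2p$ and the loss is less than $1/2-1/9600$. Under (4.1), $|\xi|^2/p\to1$ in probability.

*Null case.* We claim that, uniformly over product contractions $H$,

$$\xi'H\xi=\operatorname{tr}H+o_P(p),\qquad e'He=\operatorname{tr}H+o_P(p).\tag{4.2}$$

Condition on $\Sigma$ satisfying (4.1). For fixed $H$ and $0<t<1$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives

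$$\mathrm P(|\xi'H\xi-\operatorname{tr}\Sigma H|>tq)\le2\exp(-ct^2q/\|\Sigma\|)\le2\exp(-ct^2Nn^{k_0-3}).$$

The deviation is multilinear in the factors of $H$. Its supremum is therefore at most twice its maximum over a product of $1/(2k_0)$-nets in operator norm, a set with at most $\exp(Cn^2)$ points. Since $Nn^{k_0-3}/n^2\to\infty$, the supremum is $o_P(p)$. The same argument applies to $e$.

Next let $C_k$ be the compression to $u_k^\perp$ of factor $k$ of $H$. Then $\operatorname{tr}\Sigma H$ equals $n^3\prod_{k>3}\operatorname{tr}C_k$ times the average, over the observed triples, of the product of the corresponding diagonal entries of $C_1,C_2,C_3$. This average is trilinear in three vectors from $[-1,1]^n$. By Hoeffding's inequality and a union bound over the $8^n$ vertices, it is uniformly within $o_P(1)$ of its expectation. Thus $\operatorname{tr}\Sigma H=\prod_k\operatorname{tr}C_k+o_P(p)$. The product differs from $\operatorname{tr}H$ by at most $p-q$, which proves (4.2).

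Put $w=(\xi-e)/2$, so that $Fz-\xi=(F-I/2)z-w$. For every $F\in\mathcal C$,

$$|Fz-\xi|^2\ge|w|^2+\tfrac12(|\xi|^2-|e|^2)-(\xi'F\xi-e'Fe).$$

The first two terms total $p/2+o_P(p)$. For each fixed $b$, Lemma 2.1 and (4.2) give, uniformly in $F$,

$$\xi'F\xi-e'Fe\le\xi'F^+\xi-e'F^-e\le2k_0p/b+o_P(p).$$

Since $b$ is arbitrary, every selection rule has loss at least $1/2-o_P(1)$. The probability of success tends to zero.

*Planted case.* Consider the basis vectors of $\bigotimes_ku_k^\perp$ for which

$$\varepsilon_1s_{j_1}=-1,\qquad\varepsilon_2s_{j_2}=\varepsilon_3s_{j_3}=1.$$

They form a product set of size $q/8$. The fraction of observed triples in this set tends to $1/16$.

Reorder the bases so that this set comes last in each of the first three factors. Take $f=1/3$ on it and $f=1/2$ elsewhere, except that $f_{(1,\ldots,1)}=1$. This vector is polytone. Given $V$, the expected risk of the resulting candidate is

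$$\tfrac12+\tfrac18\big(\tfrac19-\tfrac14\big)+\tfrac1{16}\big(\tfrac49-\tfrac14\big)+o_P(1)=\tfrac12-\tfrac1{192}+o_P(1).$$

The assumption on regret yields

$$\mathrm E[L\,1\{|\xi|^2\le2p\}\mid V]\le\tfrac12-\tfrac1{4800}+o_P(1).$$

By Markov's inequality, for $V$ in a set of probability tending to one, a trial succeeds with probability at least a positive constant.

Run a sufficiently large fixed number of trials, independent given $V$. Declare the instance planted if any trial succeeds. ∎

### 4.2 *Polynomial estimators*

THEOREM 4.2. *Let $k_0\ge3$ and let every $p_k\ge9$. Suppose that $p$ exceeds a constant depending on $k_0$, and that $1\le D\le p^{1/(2k_0)}$. If the components of $\hat\xi$ are polynomials in $z$ of degree at most $D$, then*

$$\rho(\hat\xi,4)\ge c\min\{1,\ p^{1/(2D)}D^{1-k_0/2}\}.$$

Degrees below $c\log p/\log\log p$ thus leave a regret that is bounded away from zero. Regret that decays like a power of $p$ requires degree at least a power of $p$. Such regret is statistically attainable when the $p_k$ are of the same order, as Theorem 3.1 with $\ell$ a small power of $p$ shows.

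PROOF. *Two priors.* Let $m_k=2\lfloor(p_k-1)/4\rfloor$. This number is even and at least $\max\{4,p_k/4\}$. On a fixed $2m_k$-dimensional subspace of $u_k^\perp$, define

$$S_k=\begin{pmatrix}0&Q_k\\Q_k'&0\end{pmatrix},$$

and let $S_k$ vanish on the orthogonal complement. The $Q_k$ are independent and Haar distributed on $SO(m_k)$. Put $S=\bigotimes_kS_k$, and let $0<\theta\le1/4$.

Under prior 0, $\xi\sim N(0,I)$. Under prior 1, $\xi\sim N(0,I+2\theta S)$ given $S$. Write $\mathrm E_0$ and $\mathrm E_1$ for the corresponding expectations. Under both priors, $|\xi|^2$ has mean $p$.

Given $S$, choose $U_1$ to end with a basis of the $-1$ eigenspace of $S_1$. Choose each other $U_k$ to end with a basis of the $+1$ eigenspace of $S_k$. On the final product block, which has at least $4^{-k_0}p$ cells, the prior variance is $1-2\theta$. Take $f=(1-\theta)/2$ there and $f=1/2$ elsewhere, except that $f_{(1,\ldots,1)}=1$. Relative to $f=1/2$, each cell of the block saves $(\theta^2+\theta^3)/2$ in expected squared error. Hence

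$$\mathrm E_1r^*(\xi)\le\tfrac12-\tfrac12\,4^{-k_0}\theta^2+p^{-1}.\tag{4.3}$$

*Means outside the ball.* Suppose that $\rho(\hat\xi,4)\le\rho_0$, where $0<\rho_0\le1$. The risk is a polynomial in $\xi$ of degree at most $2D$, and it is at most 2 on the ball $|\xi|^2\le4p$. By Chebyshev's bound on the growth of polynomials, it is at most $2(|\xi|^2/p)^D$ outside the ball. For $D\le p/24$, this is at most $2\exp(|\xi|^2/6-p/2)$.

Under either prior, $\exp(|\xi|^2/6)$ has mean at most $2^{p/2}$. Means outside the ball therefore contribute at most $C/p$ to the average risk.

*Comparison of average risks.* Write $\hat\xi=z/2+h(z)$ and $\Psi=z'h-2\operatorname{div}h$. Stein's identity gives, for $j=0,1$,

$$\mathrm E_j|\hat\xi-\xi|^2=p/2+\mathrm E_j|h|^2-\mathrm E_j\Psi.\tag{4.4}$$

Under prior 0, $z\sim N(0,2I)$. Gaussian integration by parts and the Hermite expansion of $h$ give

$$\mathrm E_0\Psi=0,\qquad\mathrm E_0\Psi^2\le2(D+1)\,\mathrm E_0|h|^2.$$

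By (4.4) and the bound on the risk, $\mathrm E_0|h|^2\le2p$ for large $p$.

Project the likelihood ratio of the two marginal laws of $z$ onto polynomials of degree at most $D+1$. Let $\Lambda$ be the $L^2$ norm of this projection under prior 0. Since $\Psi$ has degree at most $D+1$, we have $\mathrm E_1\Psi\le\Lambda(8Dp)^{1/2}$. Comparing (4.3) with (4.4) yields

$$\rho_0\ge\tfrac12\,4^{-k_0}\theta^2-\Lambda(8D/p)^{1/2}-C/p.\tag{4.5}$$

*Bounding $\Lambda$.* Under prior 1, $z/\sqrt2\sim N(0,I+\theta S)$ given $S$. The Hermite component of degree $2s$ in the likelihood ratio of this law to $N(0,I)$ is proportional to $\theta^s$, and the odd components vanish. The likelihood ratios for $S$ and for an independent copy $\tilde S$ have inner product $\det(I-\theta^2S\tilde S)^{-1/2}$. Consequently,

$$\Lambda^2=\sum_{0\le s\le(D+1)/2}\theta^{2s}d_s,$$

where $d_s$ is the expected coefficient of $t^s$ in $\exp\{\sum_{j\ge1}t^j\tau_j/(2j)\}$ and

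$$\tau_j=\operatorname{tr}(S\tilde S)^j=\prod_k2\operatorname{tr}(Q_k\tilde Q_k')^j.$$

Let $Q$ be Haar distributed on $SO(m)$, with $m\ge4$ even. By Weyl's integration formula, its eigenangles have intensity $\pi^{-1}(m/2+\sum_{1\le l<m/2}\cos2lx)$ on $[0,\pi]$. Hence $|\mathrm E\operatorname{tr}Q^j|\le1$.

An $L$-Lipschitz function of $Q$ exceeds its mean by $t$ with probability at most $\exp\{-(m-2)t^2/(24L^2)\}$ (Meckes (2019), Theorem 5.17). The function $\operatorname{tr}Q^j$ is $jm^{1/2}$-Lipschitz in the Frobenius norm. By independence of the factors,

$$(\mathrm E|\tau_j|^r)^{1/r}\le(Cjr^{1/2})^{k_0}\qquad\text{for }r\ge1.$$

There are $2^{s-1}$ ways to write $s=j_1+\cdots+j_r$ with positive integers, and each has $\prod j_i\le2^s$. Hölder's inequality and $r!\ge(r/e)^r$ give, for $s\ge1$,

$$|d_s|\le\sum_{r=1}^s\frac1{r!}\sum_{j_1+\cdots+j_r=s}\ \prod_{i=1}^r(Cj_ir^{1/2})^{k_0}\le(Cs^{k_0/2-1})^s.$$

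Take $\theta^2=c\min\{1,p^{1/(2D)}D^{1-k_0/2}\}$ with $c$ small. Since $s\le D$,

$$\Lambda^2\le\sum_s2^{-s}p^{s/(2D)}\le2p^{1/2}.$$

Because $D\le p^{1/(2k_0)}$, the two subtracted terms in (4.5) total at most $C\theta^2p^{-1/(4k_0)}$. Thus $\rho_0\ge c\theta^2$ for large $p$. ∎

The exponents in Theorems 3.1 and 4.2 do not match, and the latter theorem concerns only polynomial estimators. We do not know whether a polynomial-time selection rule can approach the oracle risk in three-way layouts.
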